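# Online Demand Response with DVFS: The Optimal Competitive Ratio up to o(1) for Small Bids and a Constant Energy Cap

Claude

*Autonomous unpublished manuscript*

***Abstract*—During emergency demand response, a datacenter must admit, slow down and schedule GPU jobs online under an energy cap. He, Ma and Huang gave a truthful auction with competitive ratio $\eta=\ln\rho+\ln\ln\rho+1+o(1)$, where $\rho$ is the spread of valuations per unit of energy, assuming that the winners nearly exhaust the cap. We drop this assumption and require bids to be small relative to the cap. For a constant cap and jobs of at most $D\le\rho$ slots, we prove that the optimal ratio is $\ln\rho+\ln\ln D+o(1)$ as $D\to\infty$. With no separate limit on job length, this is $\eta-1+o(1)$. A deterministic, truthful, polynomial-time auction attains it, and no randomized algorithm does better. The auction's prices depend on how each slot was filled. When prices are a continuous non-decreasing function of utilization alone, the best ratio is larger by $1+o(1)$. We attain this larger ratio for arbitrary time-varying caps.**

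## I. Introduction

GPU jobs draw much power, but many of them tolerate delay. Dynamic Voltage and Frequency Scaling (DVFS) lets a provider run such a job for more time slots at lower power. This is useful in Emergency Demand Response (EDR), when the grid caps the energy available in each slot. The provider must then choose jobs, speeds and slots without knowing future bids.

He, Ma and Huang [1] designed a truthful online auction for this problem. Their main guarantee [1, Theorem 4] is the ratio $\eta\ge1$ solving $\eta-1=\ln(\eta\rho/\omega)$. Here $\rho=U/L$ is the spread of valuations, and the winners are assumed to consume at least a fraction $\omega$ of the capacity. We compare with their best case, $\omega=1$. Then $\eta\approx2.68$ at $\rho=2$, and $\eta=\ln\rho+\ln\ln\rho+1+o(1)$ for large $\rho$.

That auction is *load-based*: the price of a slot is a function of its utilization. We show that, up to $o(1)$, $\eta$ is the limit of this approach but not of the problem.

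Our contributions are as follows. Jobs use at most $D\le\rho$ slots, bids are small relative to the caps, and $o(1)$ refers to $D\to\infty$. Nothing is assumed about $\omega$.

(i) For a constant cap, we design a truthful auction with history-dependent prices and ratio $\ln\rho+\ln\ln D+o(1)$ (Theorem 4(a)). This is the main result.

(ii) We prove a matching lower bound for all randomized online algorithms (Theorem 5).

(iii) We prove that continuous non-decreasing load-based prices cannot beat $\ln\rho+\ln\ln D+1-o(1)$, even under a constant cap (Theorem 6).

(iv) For arbitrary caps, we match the last bound with a load-based rule (Theorem 4(b)). Its ratio is below $\eta$ for every $\rho>e/2$, and below $2.17$ at $\rho=2$.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents the auction, Sec. V proves the lower bounds, and Sec. VI concludes.

## II. Related Work

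The auction of [1] builds on the compact exponential formulations of Sun *et al.* [2] and Zhou *et al.* [3]. For one slot and small bids, the problem is online knapsack, whose optimal ratio is $1+\ln\rho$ [4]. Ma and Simchi-Levi [5] obtain tight ratios when each request uses one of several resources. Sun *et al.* [6] obtain the optimal logarithmic order for jobs occupying intervals.

The closest work is that of Ekbatani *et al.* [7] on online job assignment, where jobs start on arrival and cannot be interrupted. For reward rates in $[1,R]$ and integer durations up to $D$, which corresponds to $\rho=RD$, they prove the upper bound $\ln(RD)+\ln\ln\max\{R,D\}+O(1)$ and the lower bound $\ln(RD)+\Omega(1)$. Chen *et al.* [8] extend the upper bound to locally bounded rewards, with the lower bound $\ln R+\sum_{j\le D}1/j$. Both papers allow real arrival times. For slotted arrivals and $R=(\ln D)^{\omega(1)}$, Corollary 1 determines both the second-order term and the constant term.

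Our primal-dual accounting follows [9], [10]. Rule 1 below is a minor variant of the shifted exponential prices of [7], [10], and its constant $(e+1)/(e-1)$ already appears in hypergraph matching [11]. The new algorithmic idea is Rule 2. Theorem 5 uses rising values as in [4], nested intervals as in [12], and Yao's principle [13].

## III. System Model

### A. Auction with EDR

Slot $t\in\{1,\dots,T\}$ has a known energy cap $C_t$, namely its contracted capacity minus the EDR reduction. Users arrive one by one in order of their arrival slots $t_i$, possibly several in one slot. User $i$ reports a value $B_i$, a workload, and a last acceptable slot $d_i$, which includes its delay tolerance. The auctioneer immediately rejects the job or irrevocably fixes its DVFS setting and its slots in $[t_i,d_i]$. These slots need not be consecutive.

### B. DVFS Modes

A voltage/frequency setting determines a number $\tau$ of slots and an energy $E$ per slot. For each $\tau$ only the least $E$ matters. We therefore take as input a list of *modes* $(\tau,E)$, at most one for each $\tau$, computed as in [1]. A *schedule* is a mode together with a set $S\subseteq[t_i,d_i]$ of $\tau$ slots.

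The electricity bill $cost$ is proportional to $\tau E$. We write the net value of a mode as $B_i-cost=Ew$, and discard modes with $w\le0$. Social welfare is the total net value of accepted schedules.

**Assumption A.** *Every mode satisfies $L\tau\le w\le U$ and $\tau\le D$, for known $L,U,D$.*

**Assumption B.** *Every mode satisfies $E\le\epsilon C_t$ for all $t$, for a known $\epsilon<1$.*

We scale $L$ to $1$, so that $\tau\le w\le\rho$. We may thus assume $D\le\rho$, and $D=\lfloor\rho\rfloor$ imposes no restriction. Put $\ell=\ln D$.

In [1], one symbol denotes both total and per-slot energy. We read $L$ as a bound per unit of total energy and $U$ as a bound per unit of per-slot energy, since the price $U$ must block a full slot there. Both apply to net values. If both bounds instead refer to total energy and have ratio $\theta$, our results apply with $\rho=\theta D$.

## IV. Online Auction Mechanism with DVFS

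### A. Social Welfare Maximization Problem

Let $s=(S,E,w)$ range over the schedules of user $i$. The offline problem is

$$\max\sum_{i,s}Ew\,x_{is}\quad\text{s.t.}\quad\sum_{i,s:\,t\in S}E\,x_{is}\le C_t\ \ \forall t,\qquad\sum_sx_{is}\le1\ \ \forall i,\qquad x_{is}\in\{0,1\}.\tag{1}$$

The dual of its relaxation is

$$\min\sum_iu_i+\sum_tC_tp_t\quad\text{s.t.}\quad u_i\ge E\Big(w-\sum_{t\in S}p_t\Big)\ \ \forall i,s,\qquad u,p\ge0.\tag{2}$$

An algorithm is *$\alpha$-competitive* if, on every input, the optimum OPT of (1) is at most $\alpha$ times its expected welfare ALG.

### B. Online Primal-dual Algorithm

**Algorithm 1: Online auction.** All prices $p_t$ start at $0$. When user $i$ arrives:

1. Reject the bid if it violates Assumption A or B.
2. For each mode that fits in $[t_i,d_i]$, let $S$ be the $\tau$ cheapest slots of this window, and let $P=\sum_{t\in S}p_t$.
3. Let $u_i$ be the maximum of $0$ and the values $E(w-P)$. If $u_i=0$, reject.
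4. Otherwise allocate a maximizing schedule, charge $cost+EP$, and update prices by Rule 1 or Rule 2.

**Rule 1 (arbitrary caps).** Fix $\kappa\in(0,1)$. Let $h(p)=p+\kappa-\kappa\min\{p,D\}$, and let $\phi$ solve $\phi'=h(\phi)$, $\phi(0)=0$. Then $\phi(F_1)=\rho$, where

$$F_1=\int_0^\rho\frac{dp}{h(p)}=\ln\frac{\rho-\kappa(D-1)}{\kappa}+\frac{\kappa}{1-\kappa}\ln\frac{D-\kappa(D-1)}{\kappa}.\tag{3}$$

Put $\gamma=F_1/(1-\epsilon)$. A slot with utilization $x\in[0,1]$ has price $\phi(\gamma x)$. Define $\alpha_1=\max\{\gamma e^{\gamma\epsilon},1/(1-\kappa)\}$.

**Rule 2 (constant cap, scaled to 1).** Fix $\delta\in(0,1/4]$ and define

$$H=\delta^{-2}+\ell,\qquad F_2=\ln\rho+(1+10\delta)\ln H,\qquad\alpha_2=\frac{F_2}{1-\epsilon(1+F_2)},$$

$$b(x)=\frac1{\delta^{-2}+\ln\min\{\max\{x,1\},D\}}\in[1/H,\delta^2].$$

We require $\epsilon(1+F_2)\le\delta^2/2$, which gives $\bar z:=\alpha_2\epsilon\le\delta^2$.

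Each slot has a *progress* $g_t\in[0,1]$ and an *account* $q_t$, both initially $0$. We include infinitely many dummy slots after $T$. A slot is *closed* while $g_t<1$, and then $p_t=0$. Once $g_t=1$ it is *open*, and $p_t=q_t$. An open slot is *young* until it is declared *mature*. Algorithm 1 breaks price ties in favor of smaller progress.

**Algorithm 2: Price update for Rule 2.** Let $(S,E,w)$ be allocated to user $i$, and put $z=\alpha_2E$. Steps 1 and 2 refer to the status of slots before this bid.

1. For each closed $t\in S$, raise $g_t$ by $\Delta_t=\min\{z/\delta,1-g_t\}$ and raise $q_t$ by $b(d_i-t+1)\Delta_t$. Let $J$ be the total added to accounts.
2. Multiply $q_t$ by $1+(1-2\delta)z$ for each young $t\in S$, and by $1+z-J/w$ for each mature $t\in S$.
3. Process the young slots $t$ with $q_t\ge1$ one at a time. Declare $t$ mature, and distribute one unit of progress to the closed slots after $t$, filling the earliest first. Each recipient's account rises by $b(1)=\delta^2$ times the progress it receives.

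The idea is as follows. Starting the price of an unused slot costs dual value, which is deducted from the price growth of mature slots. Rule 2 pays this cost only once per slot. If a slot is opened by bids whose windows extend $j$ slots further, those slots are opened along with it. It then faces deductions only for more distant slots, so it can start from the lower price $b(j)$. Step 3 preserves this balance when jobs skip expensive slots.

### C. Theoretical Analysis

We begin with Rule 2. Since $\tau\le w$, we have $J/w\le\delta z$, so prices never fall. Let $q_t^0\in[1/H,\delta^2]$ be the account of $t$ when it opens. Between bids, young prices lie in $(0,1)$ and mature prices are at least $1$.

**Lemma 1.** *Let $t<t'$. If $t'$ is declared mature during a bid with arrival slot at most $t$, then $t$ is already open.*

*Proof:* The price of $t'$ grew from at most $\delta^2$ to at least $1$. Hence the bids that used $t'$ while it was young have total $z$ at least $\ln\delta^{-2}>\delta$. Each has $t$ in its window. If $t$ is closed at the time, it is cheaper than $t'$, so the bid uses it too. Step 1 of these bids therefore opens $t$. □

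**Lemma 2.** *Suppose that $t$ is open and that all bids so far have arrival slot at most $t$. Summing over the bids that used $t$ while it was mature,*

$$\sum J/w\le\ln(Hq_t^0)+3\delta\ln H+2\delta.$$

*Proof:* Put $\xi=1/(1+\ell)$ and $c_r=b(\xi r)/r$, which decreases in $r$. At any moment, list the non-mature slots after $t$ as $s_1<s_2<\cdots$, and define

$$\Lambda=\sum_{r=1}^Dc_r(1-g_{s_r}).$$

*(a) $\Lambda$ never increases.* It is a non-negative combination of the sums $N_k=\sum_{r\le k}(1-g_{s_r})$, and added progress can only lower these. Suppose Step 3 removes $s_a$ from the list. For $k<a$, $N_k$ is unchanged. For $k\ge a$, its value after the unit of progress is distributed is

$$N_{a-1}+\max\{N_{k+1}-N_a-1,0\}\le N_k,$$

because $N_a=N_{a-1}$ and $N_{k+1}\le N_k+1$.

*(b) $\Lambda$ pays for the deductions.* Consider a bid that uses the mature slot $t$. By Lemma 1, its closed slots lie after $t$. It uses every non-mature slot in its window, as these are cheaper than $t$. Its closed slots are thus among $s_1,\dots,s_\tau$, and Step 1 lowers $\Lambda$ by at least $c_\tau\sum\Delta$.

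At most $\xi\tau$ of its slots $t'$ have $d_i-t'+1\le\xi\tau$. Hence $J\le\xi\tau\delta z+b(\xi\tau)\sum\Delta$. Since $w\ge\max\{\tau,p_t\}$,

$$J/w\le\xi\delta z\min\{1,D/p_t\}+c_\tau\sum\Delta.\tag{4}$$

The bid multiplies $p_t$ by $1+\zeta$, where $3z/4\le\zeta\le1/16$. The integral of $\min\{1,D/p\}/p$ over this price increase is at least

$$\zeta(1+\zeta)^{-2}\min\{1,D/p_t\}\ge\tfrac z2\min\{1,D/p_t\}.$$

The integral over $[1,\infty)$ is $1/\xi$, so the first terms of (4) sum to at most $2\delta$. By (a), the second terms sum to at most $\Lambda_0$, the value of $\Lambda$ just after the execution of Step 1 or 3 that opens $t$.

*(c) Bounding $\Lambda_0$.* By Lemma 1, no later slot is mature at that moment, so $s_r=t+r$. Label each piece of progress received by $t$ with $j=d_i-t+1$ if it came from Step 1, and with $j=1$ if it came from Step 3. The sizes of the pieces define a probability distribution $\mu$ on labels, and $q_t^0=\mathbb E_\mu b(j)$.

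We claim that $g_{t+r}\ge\mu(j>r)-\delta$. A bid giving a piece with $j>r$ has $t+r$ in its window. If it uses $t+r$, it raises $g_{t+r}$ by at least the size of the piece, or leaves it at $1$. Consider the last such bid that does not use $t+r$, if there is one. The tie-breaking rule gives $g_{t+r}\ge g_t$ just before it, and its piece has size at most $z/\delta\le\delta$. The claim follows.

With $\Omega_j=\sum_{r=j}^Dc_r$, the claim gives $\Lambda_0\le\mathbb E_\mu\Omega_j+\delta\Omega_1$. For $j\le D$,

$$\Omega_j\le\delta^2+\int_{\xi j}^{\xi D}\frac{b(x)}x\,dx\le\delta^2\Big(1+\ln\frac1\xi\Big)+\int_j^D\frac{b(x)}x\,dx\le\delta\ln H+\ln(Hb(j)).$$

The final bound also holds for $j>D$, where $\Omega_j=0$. In particular $\Omega_1\le2\ln H$. Jensen's inequality now gives $\Lambda_0\le\ln(Hq_t^0)+3\delta\ln H$. □

**Theorem 1.** *With either rule, Algorithm 1 respects every cap.*

*Proof:* A slot is allocated only when $p_t<\rho$. It suffices to show that its utilization is then at most $1-\epsilon$. For Rule 1 this follows from $\phi(\gamma(1-\epsilon))=\rho$.

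For Rule 2, let $Y$ be the total $z$ of the earlier bids that used $t$, so that its utilization is $Y/\alpha_2$. Bids that found $t$ closed contribute at most $\delta+\bar z\le2\delta$. This suffices if $t$ is still closed.

Every other bid multiplied $p_t$ by some $1+\zeta$ with $0\le\zeta\le\bar z$, and $\zeta\le(1+\bar z)\ln(1+\zeta)$. Hence $\sum\zeta\le(1+\bar z)\ln(\rho/q_t^0)$. In the same way, the contribution $Y'$ of bids that found $t$ young satisfies $(1-2\delta)Y'\le\frac{17}{16}\ln(\frac{17}{16}H)$. As $H\ge16$, this gives $Y'\le\frac52\ln H$.

The difference $z-\zeta$ is $2\delta z$ for a young slot and $J/w$ for a mature one. By Lemma 2 and $Hq_t^0\ge1$,

$$Y\le(1+\bar z)\ln\frac\rho{q_t^0}+\ln(Hq_t^0)+8\delta\ln H+4\delta\le(1+\bar z)F_2=\alpha_2(1-\epsilon).\qquad\square$$

**Theorem 2.** *Algorithm 1 uses $O(T\log T+D)$ real operations per bid, and $O(T^2)$ more in total.*

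*Proof:* Sorting the window and taking prefix sums prices all modes. The function $\phi$ consists of two explicit exponential pieces. Step 3 of Algorithm 2 processes at most $T$ slots overall. It therefore reaches at most $T$ dummy slots, and each execution takes $O(T)$ operations. □

**Theorem 3.** *The auction is truthful in value, workload, deadline and arrival time, provided that no user can bid before arriving.*

*Proof:* A truthful user receives its best option, including rejection, at the prices in force on arrival. These prices do not depend on its report, and waiting can only raise them. An allocation obtained by another report is either useless or contains a true feasible schedule. In the latter case it costs at least as much as that schedule did on arrival. □

**Theorem 4.** *Under Assumptions A and B:*

*(a) For a constant cap and $\epsilon(1+F_2)\le\delta^2/2$, Rule 2 is $\alpha_2$-competitive. If $\ell\ge64$, $\delta=\ell^{-1/3}$ and $\epsilon\le1/(\ell F_2^2)$, then*

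$$\alpha_2=\ln\rho+\ln\ln D+O(\ell^{-1/3}\ln\ell).$$

*(b) For arbitrary caps, Rule 1 is $\alpha_1$-competitive. For suitable choices of $\kappa$, the limit of $\alpha_1$ as $\epsilon\to0$ is at most $\ln\rho+\ln\ln D+1+o(1)$, is below $\eta$ whenever $\rho>e/2$, and is at most $(e+1)/(e-1)$ at $\rho=2$.*

*Proof:* Prices never fall, so the $u_i$ and the final prices are feasible for (2). For each rule we give a potential $\Psi\ge\sum_tC_tp_t$, initially $0$, such that an accepted bid satisfies

$$\Delta\Psi\le\alpha E\big(P+\kappa(w-P)\big),\qquad\text{where }1+\alpha\kappa\le\alpha.\tag{5}$$

Then $u_i+\Delta\Psi\le\alpha Ew$, and weak duality gives $\mathrm{OPT}\le\alpha\,\mathrm{ALG}$.

(a) Take $\kappa=\delta$ and

$$\Psi=\sum_tq_t+\delta\sum_{t\text{ young}}(q_t-q_t^0).$$

Step 1 adds $J$. In Step 2, a mature slot adds $(z-J/w)p_t$, and a young slot adds $(1+\delta)(1-2\delta)zp_t\le(z-J/w)p_t$. Each execution of Step 3 adds $\delta^2$ and removes at least $\delta(1-\delta^2)\ge\delta^2$. Thus

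$$\Delta\Psi\le zP+(J/w)(w-P)\le z\big(P+\delta(w-P)\big).$$

Since $\alpha_2>2$, (5) holds. The estimate follows from $H=\ell+\ell^{2/3}$.

(b) Take $\Psi=\sum_tC_tp_t$. As $h$ is 1-Lipschitz, $\phi(y+z)-\phi(y)\le ze^zh(\phi(y))$. Hence $\Delta\Psi\le\alpha_1E\sum_{t\in S}h(p_t)$. Moreover $\sum_{t\in S}\min\{p_t,D\}\ge\min\{P,\tau\}$, so $\sum_{t\in S}h(p_t)\le P+\kappa(w-P)$. This proves (5).

The limit of $\alpha_1$ is $\max\{F_1,1/(1-\kappa)\}$. Taking $\kappa=1/\ell$ in (3) gives the first estimate. If $\rho>e/2$, then $\eta>2$, and $\kappa=1/\eta$ gives $1/(1-\kappa)<\eta$ and $F_1<\frac\eta{\eta-1}\ln(\eta\rho)=\eta$. For $\rho=D=2$ and $\kappa=2/(e+1)$, both terms equal $(e+1)/(e-1)$. □

## V. Lower Bounds

In this section the cap is $1$, and each job has one mode and needs its entire window. A *batch* $(I,w)$ consists of identical, arbitrarily small bids with window $I$, total energy $1$ per slot, and total net value $w$.

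### A. Arbitrary Online Algorithms

**Theorem 5.** *Let $D$ be sufficiently large, $\theta\ge\ell^4$ and $D\le\rho\le\theta D$. For every $\epsilon>0$ and a sufficiently long horizon, every randomized online algorithm has competitive ratio at least*

$$\ln\rho+\ln\ln D-O\Big(\frac{\ln\ell}{\min\{\sqrt\ell,\ln\theta\}}\Big),$$

*even if all bids also satisfy $w\le\theta\tau$. The choice $\theta=\rho$ makes this extra condition vacuous.*

*Proof:* We construct a random input that does not depend on the algorithm.

*Climbs.* A *climb* from $w_0$ to $w_1$ draws an independent $X$ with $\Pr[X\ge x]=w_0/x$ for $x\ge w_0$. It submits batches of values $w_0,w_0(1+\nu),w_0(1+\nu)^2,\dots$ not exceeding $\min\{X,w_1\}$, and *succeeds* if $X\ge w_1$. Given that value $w$ is submitted, it succeeds with probability $w/w_1$. Also

$$\mathbb E[X;\,X<w_1]=w_0\ln(w_1/w_0).\tag{6}$$

We count the last batch as worth $\min\{X,w_1\}$. This overstates OPT by a factor of at most $1+\nu$, and we let $\nu\to0$. In a *solo climb at $t$*, the batch of value $w$ has window $[t,t+\lceil w/\theta\rceil)$. Such batches are legal for $1\le w\le\rho$.

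*Stages.* Put

$$A=\lfloor\min\{\theta/\ell^3,e^{\sqrt\ell}\}\rfloor,\qquad M=A\lceil\ell\rceil^3,\qquad n=\lfloor\ell/\ln M\rfloor.$$

Stage $k\le n$ starts at a *leader* slot $s$, initially slot $1$, and has scale $V=M^{k-1}$. Define $\lambda\in(0,1)$ by

$$\prod_{m=V+1}^{AV}\frac m{m-\lambda}=\frac{k+1}k.$$

From $\lambda/m\le-\ln(1-\lambda/m)\le-\lambda\ln(1-1/m)$ we get

$$k\ln(A/2)\le1/\lambda\le(k+1)\ln A\le2\ell.\tag{7}$$

The stage begins with *lifting*. For $m=V,\dots,AV$, run a climb on the window $[s,s+m)$ starting from value $m$. Its target is $m+1-\lambda$ if $m<AV$, and $AV/\lambda$ if $m=AV$. Any failure ends the input. These batches are legal by (7) and $MV\le D$.

Given that the stage starts, let $\pi_m$ be the probability of reaching climb $m$. Let $\pi_*=\pi_{AV+1}=\lambda\pi_{AV}$ be the probability of completing the lifting. The *candidates* are $s$, with weight $a_s=V$, and the slots $t=s+m-1$ for $V<m\le AV$, with weights $a_t=\lambda\pi_m$.

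Since $(m+1-\lambda)\pi_{m+1}=m\pi_m$ for $m<AV$, the candidates in $[s,s+m)$ have total weight $m\pi_m$. All candidates together have weight $V(k+1)/k$. Put $f_t=a_t/\pi_*$. Then

$$V\le f_s\le2\ell AV,\qquad1\le f_t\le A\ \ (t\ne s),\qquad\sigma:=\sum_t\frac{f_t}{MV}=\frac A{\lambda M}\le\frac2{\ell^2}.$$

Next comes *selection*. Visit the candidates in increasing order. At $t$, run a solo climb to $MV$ from

$$\tilde f_t=f_t\Big/\Big(1-\sum_{t'<t}\frac{f_{t'}}{MV}\Big)\le2f_t.$$

The first success ends the stage and makes $t$ the next leader. If all climbs fail, the input ends. The failure probabilities telescope, so $t$ is selected with probability $f_t/(MV)$.

It follows that stage $k$ is reached with probability $k/M^{k-1}$. The leader of stage $n+1$ runs one final solo climb from $M^n$ to $\rho$. If it succeeds, we call that slot *marked*. A marked slot exists with probability $(n+1)/\rho$.

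*Online welfare.* A leader remains leader after a stage with probability $a_s/(MV)=1/M$. So a leader at scale $V$ is eventually marked with conditional probability $V/\rho$.

We claim that when a batch $(I,w)$ is submitted, $I$ contains the marked slot with conditional probability at least $w/\rho$. For solo climbs this is immediate from the previous sentence. In lifting climb $m$, the lifting is completed with conditional probability $w\pi_*/(m\pi_m)$. The next leader then lies in $I$ with probability $m\pi_m/(\pi_*MV)$, and is marked with probability $MV/\rho$. The product is $w/\rho$.

The accepted fraction $x$ of a batch depends only on the past and on the algorithm's coins. The cap at the marked slot gives

$$\mathbb E\,\mathrm{ALG}\le\rho\,\mathbb E\sum_{\text{batches}}x\cdot\mathbf 1[I\text{ contains the marked slot}]\le n+1.\tag{8}$$

*Offline welfare.* We take batches only from the stage in which the input ends. Condition on reaching stage $k\le n$. If lifting fails, take its last batch. By (6) and the formula for the weights, this contributes

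$$\sum_mm\pi_m\ln\frac{\pi_m}{\pi_{m+1}}=V\ln\frac{f_s}V+\sum_{t\ne s}a_t\ln\frac{f_t}\lambda.\tag{9}$$

For selection, draw all the variables $X_t$ in advance. Let $\mathcal G_t$ be the event that all other climbs fail and that $X_{t'}\le\theta(t-t')$ for every candidate $t'<t$. It is independent of $X_t$. Every candidate other than $s$ is at distance at least $V$ from $s$, so

$$\Pr[\text{not }\mathcal G_t]\le\sigma+\frac{2\ell A}\theta+\frac{2A(1+\ell)}\theta\le\frac7{\ell^2}.$$

Take the last batch at $t$ whenever its climb fails and $\mathcal G_t$ holds. These batches have disjoint windows. The function $x\ln(MV/x)$ increases up to $MV/e\ge\tilde f_t$. So by (6), selection contributes at least $(1-7/\ell^2)\sum_ta_t\ln(MV/f_t)$.

Add (9), multiply by the probability $k/V$ of reaching the stage, and use (7). Stage $k$ then contributes at least

$$(1-7/\ell^2)\big[\,2k\ln M+\ln(k\ln(A/2))\,\big].$$

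The final climb contributes $(n+1)(1+\ln\rho-n\ln M)$. Summing, and using (8) and $\ln n!\ge n\ln n-n$, we obtain

$$\frac{\mathbb E\,\mathrm{OPT}}{\mathbb E\,\mathrm{ALG}}\ge1+\ln\rho+\frac n{n+1}\Big(\ln\big(n\ln(A/2)\big)-1\Big)-O(1/\ell).$$

Finally, $n\ge\sqrt\ell/2$, $\ln A\ge\min\{\frac14\ln\theta,\sqrt\ell\}-1$, and $\ln(n\ln(A/2))=\ln\ell-O(1/n+\ln\ell/\ln A)$. □

**Corollary 1.** *For a constant cap, in the limit $\epsilon\to0$, the optimal competitive ratio is $\ln\rho+\ln\ln D+o(1)$ as $D\to\infty$, uniformly in $\rho\ge D$. For online job assignment [7] with integer arrival times and durations, in the large-capacity limit, it is $\ln(RD)+\ln\ln D+o(1)$ as $D\to\infty$ with $\ln R/\ln\ln D\to\infty$.*

*Proof:* The first statement combines Theorems 4(a) and 5. For the second, take $\rho=RD$ and $\theta=R$, and run Rule 2 separately on each server. A job has one mode per compatible server, with that server's duration as its window. Theorem 1 and (5) concern one server at a time, so they apply unchanged. We then sum the potentials, weighted by capacity. □

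### B. Load-based Prices

A *load-based auction* prices every slot by the same continuous, non-negative, non-decreasing function of its utilization. It gives each user its best schedule that fits, if that schedule has positive utility. This covers Rule 1 and the price function of [1].

**Theorem 6.** *For every $\epsilon>0$, $\rho\ge D$ and $T\ge D$, a load-based auction has competitive ratio at least $\ln\rho+\ln\ln D+1-o(1)$ as $D\to\infty$, even under a constant cap.*

*Proof:* Let the ratio be $\alpha$. We may assume $\alpha\le\ln\rho+\ln\ell+1$. Measure load as $y=\alpha\cdot\text{utilization}$, and let $\varphi(y)$ be the price, truncated at $\rho$.

Consider a window of $\tau$ slots with total price $P$. If $P<\rho$, we can *drive* it with tiny bids whose $w$ is arbitrarily close to $\max\{\tau,P\}$ and exceeds $P$. In the limit, raising its load by $dy$ adds $\max\{\tau,P\}\,dy$ to $\alpha\,\mathrm{ALG}$. If $\tau\le P\le\rho$, we can *test* it with a batch of value $P$. This batch is rejected, so $P\le\mathrm{OPT}\le\alpha\,\mathrm{ALG}$.

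*One slot.* Put $G(y)=\int_0^y\max\{1,\varphi\}$. Let $y_1\le\alpha$ be the first load at which the price is $\rho$ or the slot is full. Driving and testing one slot shows that $\varphi(y)\le G(y)$ whenever $y\le y_1$ and $\varphi(y)\ge1$. A batch of value $\rho$ is rejected at $y_1$, so $G(y_1)\ge\rho$.

Hence $G(1)=1$, and $\beta:=1-G'/G\ge0$ on $[1,y_1]$. Since $\ln G(y)=y-1-\int_1^y\beta$, we have

$$y_1\ge1+\ell,\qquad\int_1^{y_1}\beta\le\ln\ell,\qquad e^{y-1}/\ell\le G(y)\le e^{y-1}\ \text{ on }[1,y_1].\tag{10}$$

Put $\nu=\ell^{-1/5}$, and call $y\in[2,\ell]$ *bad* if $\beta(y)>\nu$. If $y$ is bad, monotonicity of $G'$ gives $G'/G\le(1-\nu)e^{\nu/2}\le1-\nu/4$ on $[y-\nu/2,y]$. By (10), at most $N=8\nu^{-2}\ln\ell$ bad points can be pairwise more than $1$ apart. So at most $N$ intervals of length $2$ cover all bad points.

Choose $s\in[N,4N]$ that is not bad. Call $Y\in[2s,\ell-s]$ *usable* if $[Y-s,Y]$ contains no bad point. Since $N^2=o(\ell)$, the usable points have measure $(1-o(1))\ell$. At each $y\in[N,\ell]$ that is not bad, (10) gives $G'(y)>1$, so $\varphi(y)=G'(y)\ge(1-\nu)G(y)$.

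*A growing window.* Fix a usable $Y$ and put $c=(1-\nu)G(Y)e^{-s}$. Drive slot $1$ to load $Y-s$. Then, as the added load $r$ runs from $0$ to $s$, drive the first $\lfloor ce^r\rfloor$ slots. Finally, test the last window.

The length of the window is at most $ce^r\le\varphi(Y-s+r)$, and hence at most its total price. That price is at most $G(Y)(1+G(s))<e^{Y+s}\le D$. So all the bids are legal.

Let $m(r)=\lfloor ce^r\rfloor-1$ count the driven slots other than slot $1$, with $m(0^-)=0$. Let $f(y)=\varphi(y)-\int_0^y\varphi$. A slot that joins at $r$ ends at load $s-r$, so the test gives

$$G(Y)-\varphi(Y)\ge\int_{[0,s]}f(s-r)\,dm(r).$$

With $ce^r$ in place of $m(r)$, the right side would be

$$cf(s)+c\int_0^sf(s-r)e^r\,dr=c\,\varphi(s).$$

Since $|m(r)-ce^r|\le2$, integration by parts bounds the error by $2\big(\varphi(s)+\int_0^s\varphi\big)\le4G(s)$. Put $a=G(s)e^{-s}$. Dividing by $G(Y)$, and using $G(Y)e^{-s}\ge e^{s-1}/\ell\ge4/\nu$, we get $\beta(Y)\ge(1-3\nu)a$.

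Thus $\int_s^{y_1}\beta\ge a\ell'$, where $\ell'=(1-o(1))\ell$. Therefore

$$\ln\rho\le\ln G(y_1)\le\alpha+\ln a-a\ell'\le\alpha-\ln\ell'-1.\qquad\square$$

## VI. Conclusion

For small bids and a constant EDR cap, the optimal competitive ratio of online scheduling with DVFS is $\ln\rho+\ln\ln D+o(1)$, and a truthful auction attains it. The best load-based prices lose an additive $1+o(1)$.

Two limitations remain. The advantage of Rule 2 is asymptotic, and Rule 1 has the better proved bound at practical job lengths. For time-varying caps, our bounds determine the worst-case optimal ratio only within an additive $1+o(1)$.
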